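# The Eigenvalue Staircase and the Capacity of Line-of-Sight MIMO Between Two Dense Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two squares of area $A$ at distance $d\ge\sqrt A$ each contain $n$ random nodes, which communicate in line of sight at wavelength $\lambda$. Let $m=A/\lambda d$ be of order $n^\delta$. Earlier estimates of the log-determinant of this channel concern an approximation of the channel matrix. We treat the exact matrix. For $0<\delta<1$, we compute its log-determinant up to an error $o(m)$. If $d/\sqrt A$ grows like a power of $n$, the eigenvalues then form a staircase with steps of length $m$, and the capacity is asymptotic to an explicit multiple of $m\log n$. If $d/\sqrt A$ is fixed, it is asymptotic to an explicit multiple of $m\log^2 n$. When $A$ and $d$ are powers of $n$ and $\delta\neq1$, we also determine exactly when the approximation claimed by Desgroseilliers, Lévêque and Preissmann holds.

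## I. Introduction

This paper concerns distributed MIMO transmission in a planar network, where the channel from node $k$ to node $j$, at distance $r_{jk}$, is
$$h_{jk}=\frac{e^{2\pi i r_{jk}/\lambda}}{r_{jk}}.\tag{1}$$
We place $n$ transmitters and $n$ receivers at random in two squares of area $A$, separated by a distance $d\ge\sqrt A$. We ask for the eigenvalues and the capacity of the resulting channel $H$.

Franceschetti, Migliore and Minero [3] showed that wave propagation limits the degrees of freedom to about $\sqrt A/\lambda$. Lee and Chung [4] and Özgür, Lévêque and Tse [5] showed that $\min(n,m)$ degrees of freedom are achievable up to a logarithm, where $m=A/\lambda d$.

To match this lower bound, Desgroseilliers, Lévêque and Preissmann [1] (see also [2]) replaced $H$ by a random Fourier matrix $G$. Their main theorem is that $\log\det(I+GG^*)=O(\min(n,m)\log n)$ when $m\gg\sqrt n$. The return from $G$ to $H$ was left as an unproved claim. Bonami and Karoui [6] later obtained the asymptotics $m\log(n^2/m)$ for $m=n^\delta$, $\delta<1$, again for $G$.

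Related work deals with continuous apertures. Pizzo and Lozano [7] count degrees of freedom in the paraxial approximation. Gustafsson [8] and Brick, Andriulli and Gustafsson [9] locate the knee of the singular values through the mutual shadow of the two regions. Engquist and Zhao [10] bound the approximate rank of the Helmholtz kernel. Such counts do not determine the log-determinant, because eigenvalues that are polynomially smaller than the largest one still contribute to it.

We prove a formula for the log-determinant of the exact channel when $m\asymp n^\delta$, $0<\delta<1$. This is the spatially limited regime: for $m\ge n$, the bound of [1] follows from Hadamard's inequality. In this regime the formula has the following consequences.

- If $d/\sqrt A$ grows like a power of $n$, the bound $O(m\log n)$ holds for $H$ itself, without the condition $m\gg\sqrt n$. The sharp constant can exceed that of $G$, because further plateaus follow the first $m$ eigenvalues.
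- If $d/\sqrt A$ is fixed, that bound is false for $H$. The true order is $m\log^2n$, with a constant given by elliptic integrals.
- In both cases we find the capacity under per-node power constraints up to a factor $1+o(1)$.

The proof uses wave packets in the manner of Córdoba and Fefferman [11], with windows as in [12]. Random sampling is handled by the matrix Chernoff bound, as in [13]. The new step is a factorization of $H$ in which every error is multiplicative, of small rank, or smaller than any prescribed power of $n$. This gives access to the small eigenvalues.

## II. Spatial degrees of freedom

As in [1], let
$$r_{jk}=\sqrt{(d+\sqrt A(x_j+w_k))^2+A(y_j-z_k)^2},$$
where $x_j,y_j,w_k,z_k$ are independent and uniform on $[0,1]$. With natural logarithms, the capacity is
$$C_n=\max_{Q\ge0,\ Q_{kk}\le P\ \forall k}\log\det(I+HQH^*).$$
We work under two assumptions.

1) $\epsilon:=\sqrt A/d\le1$, and $m=A/\lambda d\asymp n^\delta$ for a fixed $\delta>0$.

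2) $P=(d+\sqrt A)^2/n$.

The setting of [1] is $A=n^\beta$, $d=n^\gamma$ with $\lambda$ fixed. There $\delta=\beta-\gamma$ and $\epsilon=n^{-(\gamma-\beta/2)}$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $nPHH^*$. For $\delta<1$, it is known [5], [1] that with high probability
$$c\,m/\log m\le C_n\le\log\det(I+nPHH^*).$$
The unproved Claim 2 of [1] states that, with $g_{jk}=e^{-2\pi imy_jz_k}$ and with high probability,
$$\log\det(I+nPHH^*)=(1+o(1))\log\det(I+GG^*).\tag{2}$$

It is convenient to put $H$ and $G$ in one family. Set
$$\omega(v)=\sqrt{1+\epsilon^2v^2},\qquad \phi(v)=\frac{v^2}{1+\omega(v)},$$
so that $\omega=1+\epsilon^2\phi$ and $\phi''=\omega^{-3}$. With $s=1+\epsilon(x+w)\in[1,3]$ and $u=y-z$, define
$$\mathcal K(x,y;w,z)=\frac{e^{2\pi ims\phi(u/s)}}{s\,\omega(u/s)},\qquad M_{jk}=\mathcal K(x_j,y_j;w_k,z_k).$$
We have $r/\lambda=ds/\lambda+ms\phi(u/s)$, and $e^{2\pi ids/\lambda}$ is a function of $x$ times a function of $w$. Hence $dH$ equals $M$ up to diagonal unitary factors, and $nPHH^*$ has the eigenvalues of $(1+\epsilon)^2MM^*$. For $\epsilon=0$, the matrix $M$ equals $G$ up to such factors.

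Consider the line that crosses the facing sides of the receive and transmit squares at heights $y$ and $z$. It stays in these squares up to the depths
$$a=a(y,z)=\max\{x\in[0,1]:\ y+\epsilon x(y-z)\in[0,1]\},\qquad a'=a(z,y).$$
Let $S_{y,z}:L^2[0,a']\to L^2[0,a]$ be the operator with kernel $(1+\epsilon(x+w))^{-1/2}$, and put
$$\Phi_\epsilon(t)=\int_{[0,1]^2}\log\det\big(I+t\,\omega(y-z)\,S_{y,z}S_{y,z}^*\big)\,\frac{dy\,dz}{\omega(y-z)^3}.$$

**Theorem 1.** *Let $m\asymp n^\delta$ with $0<\delta<1$, and let $\alpha_0=\min(\delta,1-\delta)/10$. Let $\epsilon\in[0,1]$ and $0<\rho\le n^{O(1)}$ depend arbitrarily on $n$. With high probability,*
$$\log\det(I+\rho MM^*)=m\,\Phi_\epsilon(\rho n^2/m)+O(m\,n^{-\alpha_0}\log^4n).$$

Thus the channel splits into parallel beams, each of which is itself a MIMO channel in the depth variables. The number of beams is $m\iint\omega^{-3}=2(\sqrt{d^2+A}-d)/\lambda$, which is the shadow count of [8]. Since $\Phi_0(t)=\log(1+t)$, the case $\epsilon=0$ recovers the asymptotics of [6]:
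$$\log\det(I+GG^*)=m\log(n^2/m)+o(m).\tag{3}$$
The next two theorems evaluate the formula for the exact channel.

**Theorem 2.** *Assume 1) and 2), with $\delta<1$ and $\epsilon\asymp n^{-\eta}$ for a fixed $\eta>0$. Let*
$$c_\ell=\Big[4^\ell(2\ell+1)\tbinom{2\ell}{\ell}\Big]^{-1},\qquad\text{so that } c_0=1,\ c_1=\tfrac1{24},\ c_2=\tfrac1{480}.$$
*Fix an integer $\ell\ge0$ and $\zeta\in(0,1/2)$. With high probability, uniformly for $\ell+\zeta\le k/m\le\ell+1-\zeta$,*
$$\lambda_k=(1+o(1))\,c_\ell^2\,\epsilon^{4\ell}\,n^2/m.\tag{4}$$
*Moreover, with high probability,*
$$\log\det(I+nPHH^*)=m\sum_{\ell\ge0}\log\big(1+c_\ell^2\epsilon^{4\ell}n^2/m\big)+o(m),\tag{5}$$
$$C_n=(1+o(1))\,m\log n\sum_{\ell\ge0}(2-2\delta-4\ell\eta)_+.\tag{6}$$

For the next statement, let $\mathsf K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2t)^{-1/2}dt$, and put
$$\mu(\kappa)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-\kappa^2})}{\mathsf K(\kappa)},\qquad \kappa(y,z)=\epsilon\sqrt{\frac{aa'}{(1+\epsilon a)(1+\epsilon a')}}\le\min(\epsilon,\tfrac12).$$

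**Theorem 3.** *Assume 1) and 2), with $\delta<1$ and $\epsilon\in(0,1]$ fixed. Let*
$$\Gamma(\epsilon)=\frac18\int_{[0,1]^2}\frac{dy\,dz}{\mu(\kappa(y,z))\,\omega(y-z)^3}\in(0,\infty).$$
*With high probability,*
$$\log\det(I+nPHH^*)=(\Gamma(\epsilon)+o(1))\,m\log^2(n^2/m),$$
$$C_n=(4\Gamma(\epsilon)+o(1))\,m\log^2(n/m).$$

We now prove these three theorems.

**Proof of Theorem 1.** Fix $0<\alpha\le\alpha_0$, and set $\tau=n^{-\alpha}$ and $D=\lceil\log^2n\rceil$. Then $1/m$ and $m/n$ are both $O(\tau^{10})$. We prove the formula with error $O(\tau m\log^4n)$.

A quantity is called *negligible* if it is $O(n^{-N})$, where $N$ can be made as large as we wish by increasing the fixed order $J$ below. All constants in this proof are uniform in $\epsilon\in[0,1]$. We use two standard tools.

The first is the matrix Chernoff bound [14, Theorem 5.1.1]. Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$. Let $\mu_-\le\mu_+$ be the extreme eigenvalues of $\mathbb EY$. For $0<t<1$, the spectrum of $Y$ lies in $[(1-t)\mu_-,(1+t)\mu_+]$ with probability at least $1-2Ne^{-t^2\mu_-/3R}$. Also,
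$$\mathbb E\|Y\|\le2\mu_++R\log N.\tag{7}$$

The second concerns the space $\mathcal P_a$ of polynomials of degree at most $D$, with the norm $\|\cdot\|_a$ of $L^2[0,a]$. For $F\in\mathcal P_a$ and $0\le h\le D^{-2}$,
$$\sup_{[0,(1+h)a]}|F|^2\le\frac{CD^2}{a}\|F\|_a^2,\qquad\int_{(1-h)a}^{(1+h)a}|F|^2\le CD^2h\|F\|_a^2,\qquad\|F'\|_a\le\frac{CD^3}a\|F\|_a.\tag{8}$$
For the first bound, expand $F$ in Legendre polynomials. These satisfy $|L_j|\le1$ on $[-1,1]$ and $|L_j(x)|\le(x+\sqrt{x^2-1})^j$ for $x\ge1$. The second bound follows from the first, and the third follows from the first and Markov's inequality for derivatives.

*Step 1: Plane waves.* Take $\chi\in C_c^\infty(-3,3)$ with $\chi=1$ on $[-2,2]$. The function $u\mapsto\chi(u/s)\mathcal K$ is supported in $(-9,9)$ and equals $\mathcal K$ for $|u|\le1$. Expand it in a Fourier series of period $20$ and substitute $u=sv$ in the coefficients. With $\xi_\nu=\nu/(20m)$, this gives
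$$\mathcal K=\frac1{20}\sum_{\nu\in\mathbb Z}\mathcal I(ms,\xi_\nu)\,e^{2\pi im\xi_\nu u},\qquad\mathcal I(t,\xi)=\int\frac{\chi(v)}{\omega(v)}e^{2\pi it(\phi(v)-\xi v)}dv.\tag{9}$$
For $|\xi|>\phi'(4)$, integration by parts gives $\mathcal I=O((t(1+|\xi|))^{-J})$.

For $|\xi|\le\phi'(4)$, let $v(\xi)$ solve $\phi'(v)=\xi$. Put $\psi(\xi)=\phi(v(\xi))-\xi v(\xi)$, so that $\psi'(\xi)=-v(\xi)$. Since $\phi''\ge17^{-3/2}$ on $[-4,4]$, the stationary phase expansion [15, Theorem 7.7.5] holds uniformly:
$$\mathcal I(t,\xi)=e^{2\pi it\psi(\xi)}\sum_{j<J}b_j(\xi)\,\frac{d^j}{dt^j}t^{-1/2}+O(t^{-J}).$$
Each derivative of $b_j$ and of $\psi$ is uniformly bounded. Where $|v(\xi)|<2$, we have
$$|b_0(\xi)|=\omega(v(\xi))^{1/2},\qquad b_j(\xi)=O(\epsilon^{2j}).\tag{10}$$
The first formula is the leading term $\omega^{-1}(\phi'')^{-1/2}$. For the second, note that $\chi=1$ near the critical point, so $b_j$ does not depend on $\chi$. The substitution $v\mapsto v/\epsilon$ and the uniqueness of asymptotic expansions then give $b_j(\xi;\epsilon)=\epsilon^{2j}b_j(\epsilon\xi;1)$. The case $\epsilon=0$ follows by continuity.

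Let $f$ be the Taylor polynomial of $s^{-1/2}$ at $s=2$, of degree $D$. On $[1,3]$, the difference $f(s)-s^{-1/2}$ and its first $J$ derivatives are negligible. Let $\mathcal N=\{\nu:|\xi_\nu|\le\phi'(4)\}$, so that $|\mathcal N|\asymp m$. For $p\in\mathbb C^{\mathcal N}$, define
$$E_p(t,y)=20^{-1/2}\sum_{\nu\in\mathcal N}p(\nu)\,e^{2\pi im(\xi_\nu y+t\psi(\xi_\nu))}.$$
For each $t$, the map $p\mapsto E_p(t,\cdot)$ is an isometry into $L^2(\mathbb R/20\mathbb Z)$.

Let $p,p'$ run through any orthonormal basis of $\mathbb C^{\mathcal N}$, and put $b^{j}_{pp'}=\sum_\nu\overline{p(\nu)}\,b_j(\xi_\nu)\,p'(\nu)$. Up to a uniformly negligible error,
$$\mathcal K=m^{-1/2}\sum_{p,p'}E_p(1+\epsilon x,y)\,\overline{E_{p'}(-\epsilon w,z)}\sum_{j<J}m^{-j}\,b^j_{pp'}\,f^{(j)}(s).\tag{11}$$
Since $f$ has degree $D$, deleting all terms that involve a given basis vector changes this kernel by rank at most $2(D+1)$.

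*Step 2: Wave packets.* Let $B=\lfloor\sqrt m\rfloor$ and $B'=B+\lceil\tau B\rceil$. Choose a smooth real $\theta$, supported in $[0,1+\tau]$, with $\sum_{l\in\mathbb Z}\theta(\cdot+l)^2=1$ and $\theta^{(j)}=O(\tau^{-j})$ for each $j$.

Cut $\mathcal N$ into blocks of $B'$ consecutive integers, leaving fewer than $B'$ over. To the block starting at $\nu_0$, attach the $B$ *packets*
$$p(\nu)=B^{-1/2}\,\theta\Big(\frac{\nu-\nu_0}B\Big)\,e^{-2\pi i\nu z_p/20},\qquad z_p\in\tfrac{20}B\mathbb Z\cap[-10,10).$$
Summing over residue classes modulo $B$ shows that the packets are orthonormal. We complete them to an orthonormal basis with $O(\tau m)$ further vectors. Write $\xi^p=\xi_{\nu_0}$, $v_p=v(\xi^p)$ and $y_p=z_p+v_p$.

On the block of $p$, write $\psi(\xi)=\psi(\xi^p)-v_p(\xi-\xi^p)+\psi_2(\xi)$. Since $B^2\le m$, the function $m\psi_2$ has bounded derivatives of every order in the variable $(\nu-\nu_0)/B$. Repeated summation by parts therefore gives, for $|t|\le2$ and every $j$,
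$$|E_p(t,y)|\le C_j\sqrt B\,\big(\tau B\operatorname{dist}(y-z_p-tv_p,\,20\mathbb Z)\big)^{-j}.$$
So $E_p$ is negligible at vertical distance at least
$$\Delta:=1/(\tau^2B)=O(\tau^3)$$
from the *ray* $t\mapsto z_p+tv_p$, taken modulo $20$.

Write $p\sim p'$ if the two packets share a block and $\operatorname{dist}(z_p-z_{p'},20\mathbb Z)\le\Delta$. Each packet has $O(\tau^{-2})$ such neighbours. The same summation by parts shows that $b^j_{pp'}$ is negligible for all other pairs of packets.

Call $p$ *good* if $(y_p,z_p)\in[\tau,1-\tau]^2$. Call it *marginal* if it is not good and $(y_p,z_p)\in[-\tau,1+\tau]^2$. The points $(\xi^p,z_p)$ form a lattice whose cells have sides $O(m^{-1/2})$ and area
$$B'/(Bm)=(1+O(\tau))/m.\tag{12}$$
The map $(y,z)\mapsto(\phi'(y-z),z)$ is bi-Lipschitz on bounded sets, with Jacobian $\omega(y-z)^{-3}$. Hence there are $O(\tau m)$ marginal packets. We delete from (11) the marginal packets and the completing vectors, at the cost of rank $O(\tau mD)$.

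Consider a remaining term that is not negligible. Then $p\sim p'$, and both rays are within $2\Delta$ of $[0,1]+20\mathbb Z$ at $t=-\epsilon w\le0$ and at $t=1+\epsilon x\ge1$. Since $|z_p|\le10$ and $|v_p|\le4$, at the first point they are within $2\Delta$ of $[0,1]$ itself. Since $|sv_p|\le12$, the same holds at the second point. By convexity it holds at $t=0$ and $t=1$, so both packets are good.

From now on we keep only the terms in which $p\sim p'$ are both good.

*Step 3: Factorization.* Let $a_p=a(y_p,z_p)$ and $a_p'=a(z_p,y_p)$. We have
$$\frac1{a(y,z)}=\max\Big(1,\ \frac{\epsilon(y-z)}{1-y},\ \frac{\epsilon(z-y)}y\Big).$$
On $[\tau/2,1-\tau/2]^2$ it follows that
$$a\ge\tau/2,\qquad\log a\ \text{ is }O(1/\tau)\text{-Lipschitz}.\tag{13}$$
Put $h=\Delta/\tau=O(\tau^2)$. At depth $x$ in the receive square, the ray of $p$ has height $y_p+\epsilon xv_p$. It has the following two properties.

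- If $x\le(1-h)a_p$, the height lies in $[\Delta,1-\Delta]$, by convexity.
- If $(1+h)a_p<x\le1$, the height is at distance at least $\Delta$ from $[0,1]$. Indeed, the ray meets the boundary at depth $a_p$, so $\epsilon|v_p|a_p\ge\tau$.

The transmit side is symmetric. Let $\mathcal X=\bigoplus_p\mathcal P_{a_p}$ and $\mathcal Y=\bigoplus_p\mathcal P_{a'_p}$, both of dimension $O(mD)$. Map these spaces to functions on $[0,1]^2$ by
$$\mathcal UF(x,y)=\sum_pE_p(1+\epsilon x,y)\,F_p(x)\,\mathbf 1_{x\le(1+h)a_p},$$
$$\mathcal VF(w,z)=\sum_pE_p(-\epsilon w,z)\,F_p(w)\,\mathbf 1_{w\le(1+h)a'_p}.$$
Let $T_p:\mathcal P_{a_p'}\to\mathcal P_{a_p}$ have kernel $f(1+\epsilon(x+w))$, and let $T=\bigoplus_pT_p$. Define $W$ on $\mathcal X$ by
$$(WF)_p=\sum_{p'\sim p}\ \sum_{j<J}(m\epsilon)^{-j}\,b^j_{pp'}\,F_{p'}^{(j)}.$$
If $\epsilon=0$, we keep only $j=0$, as (10) allows.

By the second property above, inserting the indicator functions in (11) has a negligible effect. Also $f^{(j)}(s)=\epsilon^{-j}\partial_x^jf(s)$. So what remains of (11) is exactly the kernel of $m^{-1/2}\,\mathcal UWT\mathcal V^*$.

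Let $W_0=\bigoplus_pb_0(\xi^p)I$. For $p\sim p'$, (13) gives $a_p/a_{p'}=1+O(\tau^2)$. By (8), the identity map $\mathcal P_{a_{p'}}\to\mathcal P_{a_p}$ then has norm at most $2$.

The function $b_0$ varies by $O(m^{-1/2})$ on a block, so $b^0_{pp'}=b_0(\xi^p)\mathbf 1_{p=p'}+O(m^{-1/2})$. By (8), (10) and (13), a term of $W$ with $j\ge1$ has norm $O((D^3/\tau m)^j)=O(m^{-1/2})$. Each block row and block column of $W-W_0$ has $O(\tau^{-2})$ nonzero entries, so the Schur test gives $\|W-W_0\|=O(\tau^{-2}m^{-1/2})$. As $|b_0(\xi^p)|\ge1$,
$$W=(I+O(\tau^3))\,W_0.\tag{14}$$

*Step 4: Sampling.* We first show that $\mathcal U$ is nearly isometric. In $\mathcal UF$, split each $F_p$ into its part on $[0,(1-h)a_p]$ and its part on $((1-h)a_p,(1+h)a_p]$.

For fixed $x$, the functions $E_p(1+\epsilon x,\cdot)$ are orthonormal on $\mathbb R/20\mathbb Z$. By (8), the second parts therefore contribute a function of norm $O(D\tau)\|F\|$. The first parts contribute a function of squared norm $(1+O(D^2\tau^2))\|F\|^2$ on $[0,1]\times\mathbb R/20\mathbb Z$. By the first property in Step 3, only a negligible fraction of its mass lies outside $0\le y\le1$. Hence
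$$\mathcal U^*\mathcal U=I+O(D\tau).$$
Bessel's inequality gives $\sum_p|E_p(t,y)|^2\le|\mathcal N|/20$. With (8) and (13), we obtain the pointwise bound
$$|\mathcal UF(x,y)|^2\le nR\,\|F\|^2,\qquad R:=\frac{CmD^2}{\tau n}=O(D^2\tau^9).\tag{15}$$
Both facts also hold for $\mathcal V$.

Define $U:\mathcal X\to\mathbb C^n$ and $V:\mathcal Y\to\mathbb C^n$ by
$$(UF)_j=n^{-1/2}\,\mathcal UF(x_j,y_j),\qquad (VF)_k=n^{-1/2}\,\mathcal VF(w_k,z_k).$$
Then $U^*U$ has mean $\mathcal U^*\mathcal U$ and is a sum of $n$ independent positive operators of norm at most $R$. We apply the Chernoff bound with $t=\tau$ to $U^*U$, and likewise to $V^*V$. With high probability, both equal $I+O(D\tau)$. Collecting the steps,
$$M=\frac n{\sqrt m}\,UWTV^*+L+Z,\qquad\operatorname{rank}L=O(\tau mD),\quad\|Z\|\text{ negligible}.\tag{16}$$
By (10) and (14), each nonzero singular value of $UWTV^*$ is within a factor $1+O(D\tau)$ of the corresponding singular value of $\bigoplus_p\omega(v_p)^{1/2}T_p$.

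*Step 5: Summation.* Put $t=\rho n^2/m$. The term $Z$ has a negligible effect on the log-determinant. Both $M$ and the first term of (16) have norm $O(n)$, so by interlacing $L$ changes it by $O(\tau mD\log n)$. The factors $1+O(D\tau)$ change it by $O(\tau mD^2)$. Therefore
$$\log\det(I+\rho MM^*)=\sum_{p\text{ good}}\Lambda(y_p,z_p)+O(\tau mD^2),$$
where $\Lambda(y,z)$ is the log-determinant in the definition of $\Phi_\epsilon(t)$, with $f(s)$ in place of $s^{-1/2}$.

We have $0\le\Lambda=O(D\log n)$ on $[0,1]^2$. On the lattice cell of a good packet, (13) shows that $a$, $a'$ and $\omega$ vary by factors $1+O(\tau^2)$. By (8), the norms of $\mathcal P_a$ and $\mathcal P_{a'}$ then vary by factors $1+O(D^2\tau^2)$, and so do the singular values. Thus $\Lambda$ varies by $O(D^3\tau^2)$ on the cell.

In the coordinates $(y,z)$, these cells cover $[0,1]^2$ up to area $O(\tau)$. By (12),
$$\sum_{p\text{ good}}\Lambda(y_p,z_p)=m\int_{[0,1]^2}\Lambda\,\omega^{-3}\,dy\,dz+O(\tau mD^2).$$
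Finally, replacing $f(s)$ by $s^{-1/2}$ changes the operator inside the determinant negligibly in trace norm. Taking $\alpha=\alpha_0$ proves Theorem 1. ∎

To evaluate $\Phi_\epsilon$, we need the singular values $\sigma_0\ge\sigma_1\ge\cdots$ of $S_{y,z}$. The decay rate in part (iii) below is of a classical kind for Hankel operators (see Widom [16]), and we include a proof.

**Lemma 4.** *Let $\kappa=\kappa(y,z)>0$.*

*(i) $\sigma_\ell\le2\kappa^{2\ell}$ for all $\ell$.*

*(ii) If $a=a'=1$ and $\ell$ is fixed, then $\sigma_\ell=c_\ell\epsilon^{2\ell}(1+O(\epsilon))$ as $\epsilon\to0$.*

*(iii) For fixed $\epsilon,y,z$, we have $\log\sigma_\ell\sim-2\mu(\kappa)\ell$ as $\ell\to\infty$.*

**Proof.** Change variables to
$$X=\frac{x(1+\epsilon a)}{a(1+\epsilon x)},\qquad X'=\frac{w(1+\epsilon a')}{a'(1+\epsilon w)},$$
which both range over $[0,1]$. Then
$$1+\epsilon(x+w)=(1+\epsilon x)(1+\epsilon w)(1-\kappa^2XX').$$
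Let $\tilde\sigma_\ell$ be the eigenvalues of the positive operator on $L^2[0,1]$ with kernel
$$(1-\kappa^2XX')^{-1/2}=\sum_{j\ge0}q_j\kappa^{2j}X^jX'^j,\qquad q_j=4^{-j}\tbinom{2j}j\le1.$$
Under the unitary change of variables, $S_{y,z}$ becomes this operator multiplied on one side by $\sqrt{a(1+\epsilon x)/(1+\epsilon a)}$ and on the other by the analogous weight in $w$. Hence
$$\frac{\sqrt{aa'}}{1+\epsilon}\,\tilde\sigma_\ell\le\sigma_\ell\le\sqrt{aa'}\,\tilde\sigma_\ell.$$
Removing the first $\ell$ terms of the series proves (i).

For (ii), let $\Pi_\ell$ be the monic Legendre polynomial on $[0,1]$. Its norm satisfies $q_\ell\|\Pi_\ell\|^2=c_\ell$. Restricting the quadratic form to the orthogonal complement of the polynomials of degree less than $\ell$ gives
$$\tilde\sigma_\ell\le c_\ell\kappa^{2\ell}+2\kappa^{2\ell+2}.$$
For the lower bound, keep only the terms $j\le\ell$. On polynomials of degree at most $\ell$, the resulting operator has inverse $\sum_{j\le\ell}q_j^{-1}\kappa^{-2j}e_je_j^*$, where $(e_j)$ is the basis dual to $(X^j)$. Since $e_\ell=\Pi_\ell/\|\Pi_\ell\|^2$, this inverse has norm at most $c_\ell^{-1}\kappa^{-2\ell}(1+O(\kappa^2))$. As $\kappa=\epsilon/(1+\epsilon)$, (ii) follows.

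For (iii), let $\hat\sigma_\ell(\kappa)$ be the eigenvalues of the kernel $(1-\kappa^2XX')^{-1}$. Comparing coefficients gives, for each $0<r<1$ and some $c(r)>0$,
$$c(r)\,\hat\sigma_\ell(r\kappa)\le\tilde\sigma_\ell\le\hat\sigma_\ell(\kappa).$$
Since $\mu$ is continuous, it suffices to treat $\hat\sigma_\ell$. Fredholm's formula and Cauchy's determinant give
$$d_N:=\sum_{\ell_1<\dots<\ell_N}\hat\sigma_{\ell_1}\cdots\hat\sigma_{\ell_N}=\frac1{N!}\int_{[0,1]^N}\prod_{j<l}\Big(\frac{\kappa X_j-\kappa X_l}{1-\kappa^2X_jX_l}\Big)^2\prod_j\frac{dX_j}{1-\kappa^2X_j^2}.$$
The unit disc slit along $[0,\kappa]$ is conformally equivalent to the annulus $e^{-\mu(\kappa)}<|z|<1$ [18, Chapter II]. So the slit has hyperbolic transfinite diameter $e^{-\mu(\kappa)}$ [17]. This means that the maximum of the product over $j<l$ is $e^{-\mu(\kappa)N^2+o(N^2)}$.

Let $X_1^*<\dots<X_N^*$ attain the maximum. Consider the points $X_j=(1-1/N)X_j^*+u_j/N$ with $0\le u_1\le\dots\le u_N\le1$. They fill a set of volume $N^{-N}/N!$, on which the product is within a factor $e^{O(N)}$ of its maximum. Hence $\log d_N\sim-\mu(\kappa)N^2$.

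As in (i), $\hat\sigma_\ell\le2\kappa^{2\ell}$. Separating the terms with $\ell_N\ge N^3$ gives
$$\prod_{\ell<N}\hat\sigma_\ell\le d_N\le N^{3N}\prod_{\ell<N}\hat\sigma_\ell+O(\kappa^{2N^3}).$$
Thus $\sum_{\ell<N}\log\hat\sigma_\ell\sim-\mu(\kappa)N^2$. Since $\hat\sigma_\ell$ is monotone in $\ell$, (iii) follows. ∎

**Proof of Theorems 2 and 3.** *Distant clusters.* Let $\epsilon\asymp n^{-\eta}$ and $t\le n^{O(1)}$. We have $\omega=1+O(\epsilon^2)$, and $a=a'=1$ on $[\epsilon,1-\epsilon]^2$. By Lemma 4(i), all singular values beyond a fixed index contribute $O(\epsilon)$ in total, and the integrand of $\Phi_\epsilon(t)$ is $O(\log n)$. Lemma 4(ii) then gives
$$\Phi_\epsilon(t)=\sum_{\ell\ge0}\log(1+t\,c_\ell^2\epsilon^{4\ell})+O(\epsilon\log n).\tag{17}$$
Theorem 1 with $\rho=(1+\epsilon)^2$ yields (5).

For (4), remove from $T$ in (16) the $O((\epsilon+\tau)m)$ blocks with $\min(a_p,a_p')<1$. Together with $L$, this is a perturbation of rank $o(m)$, so it shifts the indices of singular values by $o(m)$. By (12), there remain $(1+o(1))m$ identical blocks. By Lemma 4(ii), their $\ell$th singular value is $(1+o(1))c_\ell\epsilon^{2\ell}$ for each fixed $\ell$. Taking $J$ so large that $\|Z\|=o(\epsilon^{2\ell})$ proves (4).

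*Fixed $\epsilon$.* By Lemma 4(iii), for $(y,z)\in(0,1)^2$,
$$\sum_\ell\log(1+t\omega\sigma_\ell^2)\sim\frac{\log^2t}{8\mu(\kappa)}\qquad(t\to\infty).$$
Lemma 4(i) and $\kappa\le1/2$ justify dominated convergence, so
$$\Phi_\epsilon(t)\sim\Gamma(\epsilon)\log^2t.\tag{18}$$
This gives the first formula of Theorem 3.

*Capacity.* An admissible $Q$ has trace at most $nP$. Hadamard's inequality in an eigenbasis of $H^*H$ gives numbers $\pi_k\ge0$ with $\sum_k\pi_k\le1$ such that
$$\log\det(I+HQH^*)\le\sum_k\log(1+\pi_k\lambda_k)\le\sum_k\big(\log(1+\lambda_k/m)+m\pi_k\big).$$
By Theorem 1,
$$C_n\le m\,\Phi_\epsilon(4n^2/m^2)+O(m).$$

Conversely, (15) for $\mathcal V$ says that $(VV^*)_{kk}\le R$. So $Q=(P/R)VV^*$ is admissible, and it remains so after conjugation by the diagonal unitary that relates $H$ to $M$. Hence
$$C_n\ge\log\det\big(I+\rho\,(MV)(MV)^*\big),\qquad\rho=P/(Rd^2).$$
Since $V^*V=I+O(D\tau)$, multiplying (16) by $V$ shows that Step 5 applies equally to $MV$. Therefore
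$$C_n\ge m\,\Phi_\epsilon\big(n^{2-2\delta-\alpha+o(1)}\big)-o(m).$$
Here $\alpha>0$ is arbitrarily small. The two bounds, with (17) and (18), give (6) and the second formula of Theorem 3. ∎

## III. Discussion

We return to the claim (2). To decide it, we also need the regime in which $m$ exceeds the number of nodes.

**Proposition 5.** *Let $m\asymp n^\delta$ with $\delta>1$, and let $\epsilon\in[0,1]$ and $\rho\in[1,4]$. With high probability, $\log\det(I+\rho MM^*)=(1+o(1))\,n\log n$.*

**Proof.** We have $10^{-1/2}\le|\mathcal K|\le1$, so Hadamard's inequality gives the upper bound. For the lower bound we take $\rho=1$ and use concentration of quadratic forms in a row, as in [19].

For fixed $(x,w)$, (9) represents $\mathcal K$ as a convolution with multipliers $O(m^{-1/2})$. So $\mathcal K$ has norm $O(m^{-1/2})$ as an operator on $L^2([0,1]^2)$.

The kernel is $O(m)$-Lipschitz. Averaging it in $(x,y)$ over the cells of a fine grid with $n^{O(1)}$ cells changes $M$ negligibly, and does not increase the operator norm. After this, the functions $\varphi_k=\mathcal K(\cdot\,;w_k,z_k)$ and their products lie in a space of dimension $n^{O(1)}$, and $1/4\le|\varphi_k|\le1$. We claim that
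$$\Omega=\sum_{k\ne l}(\varphi_k\bar\varphi_l)(\varphi_k\bar\varphi_l)^*\quad\text{satisfies}\quad\mathbb E\|\Omega\|=O(n^2/m+\log^2n).\tag{19}$$

Fix $\mathcal S\subset\{1,\dots,n\}$ and let $\Sigma=\sum_{k\in\mathcal S}\varphi_k\varphi_k^*$. Since $\|\mathbb E\varphi_k\varphi_k^*\|=O(1/m)$, (7) gives $\mathbb E\|\Sigma\|=O(\log n)$. Given $(\varphi_k)_{k\in\mathcal S}$, the operators
$$Y_l=\sum_{k\in\mathcal S}(\varphi_k\bar\varphi_l)(\varphi_k\bar\varphi_l)^*,\qquad l\notin\mathcal S,$$
are independent. They have norm at most $\|\Sigma\|$, and their means have norm $O(n/m)$. By (7) again, $\mathbb E\|\sum_lY_l\|=O(n^2/m+\log^2n)$. The average of $\sum_lY_l$ over all $\mathcal S$ is $\Omega/4$, which proves (19).

Condition on the transmitters and the first $j-1$ receivers. Let $\Pi$ be the projection onto the orthogonal complement of the first $j-1$ rows of $M$, and let $r>n-j$ be its rank. The squared distance from row $j$ to the span of those rows is
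$$D_j=\sum_k\Pi_{kk}|\varphi_k|^2+\sum_{k\ne l}\Pi_{lk}\varphi_k\bar\varphi_l,$$
evaluated at $(x_j,y_j)$. The first sum is at least $r/16$. The second has mean square at most $\|\Omega\|\sum_{k,l}|\Pi_{lk}|^2=r\|\Omega\|$.

For $j\le n-n/\log n$, Chebyshev's inequality and (19) give
$$\mathbb P\Big(D_j<\frac n{32\log n}\Big)\le\frac{C\log n}{n}\,\mathbb E\|\Omega\|=o(1).$$
So with high probability all but $o(n)$ of the $D_j$ are at least $n/(32\log n)$. Gram–Schmidt applied to the rows of $(I\ \ M)$ gives $\det(I+MM^*)\ge\prod_j(1+D_j)$, which completes the proof. ∎

**Corollary 6.** *Let $\lambda$ be fixed, $A=n^\beta$ and $d=n^\gamma$, with $\beta/2\le\gamma<\beta$ and $\beta-\gamma\ne1$. Under assumption 2), the claim (2) holds if and only if*
$$\beta-\gamma>1\qquad\text{or}\qquad3\gamma\ge\beta+2.$$

**Proof.** Put $\delta=\beta-\gamma$ and $\eta=\gamma-\beta/2$. If $\delta>1$, apply Proposition 5 to $H$ and to $G$. If $\delta<1$ and $\eta>0$, then (3) and (5) give, in probability,
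$$\frac{\log\det(I+nPHH^*)}{\log\det(I+GG^*)}\longrightarrow\sum_{\ell\ge0}\Big(1-\frac{4\ell\eta}{2-\delta}\Big)_+.$$
The limit equals $1$ exactly when $4\eta\ge2-\delta$, that is, when $3\gamma\ge\beta+2$. If $\delta<1$ and $\eta=0$, this condition fails, and the ratio tends to infinity by Theorem 3. ∎

In particular, for clusters of unit density ($A=n$), the claim fails for every $\gamma\in[1/2,1)$.

The argument offered for (2) in [1] compares the two matrices entry by entry, and that is not sufficient. For $A=n$ and $d=n^{4/5}$, the entries of $M$ differ from their values at $\epsilon=0$ by $O(m\epsilon)=O(n^{-1/10})$. Yet the ratio above tends to $4/3$.

The cause is visible in (11). Propagation within the plane accounts for a factor $r^{-1/2}$ of the amplitude in (1). The remaining factor is not a product of a function of $x$ and a function of $w$, and its singular values create the lower steps. These steps are easy to miss numerically: the experiment in [1] has $\epsilon=1/3$, for which $c_1^2\epsilon^4<3\cdot10^{-5}$.

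## IV. Conclusion and perspectives

For $m\asymp n^\delta$ with $0<\delta<1$, the exact line-of-sight channel decomposes into order $m$ beams, each with several depth modes. When $d/\sqrt A$ grows like a power of $n$, a bounded number of modes per beam are usable. This proves the capacity order $m\log n$ anticipated in [1], with its exact constant. When $d/\sqrt A$ is fixed, the number of usable modes per beam grows like $\log n$.

Two questions are not settled here. The first is the borderline $m\asymp n$, where the random nodes no longer sample the beams almost isometrically. The second is the next term in the expansion of $C_n$: we know the log-determinant up to $o(m)$, but the optimum under per-node power constraints only to leading order.
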